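# AC-Sieve: The Minimax Budget of Combinatorial Bandit-Based Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithm configuration (AC) when up to $k$ configurations run in parallel and the performance of each may depend on the others. For this setting, Brandt et al. (2023) proposed AC-Band and stated a sufficient budget for finding an $\epsilon$-best configuration. We determine the optimal budget, including its leading constant. As the proportion $\alpha$ of $\epsilon$-best configurations tends to zero, the number of parallel runs that is necessary and sufficient for failure probability $\delta$ is
$$(1+o(1))\,\frac{\tau\ln(1/\delta)}{\alpha\eta k}.$$
Here $\tau$ is the number of runs needed to evaluate one set, and $\eta$ is determined by their local-to-global assumption. Compared with the AC-Band theorem, this removes a logarithmic factor from the budget and a second error term from the success probability. We also show that their theorem requires a correction, and we give a guarantee without the local-to-global assumption.

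## 1 Introduction

Solvers for problems such as satisfiability and mixed-integer programming have many parameters, and their performance depends strongly on how these are set. Algorithm configuration (AC) automates this choice. Since each evaluation requires solving a problem instance, it is important to know how many evaluations are needed.

AC-Band (Brandt et al. 2023) addresses this question in a general model. Configurations are evaluated in groups of size at most $k$, the target metric is arbitrary, and the feedback may depend on the group. About $N=\ln(1/\delta)/\alpha$ configurations must be sampled for a good one to be present. The budget stated for AC-Band is at least of order $(N/k)\log_kN$ times a convergence factor. Its stated success probability is the smaller of $1-\delta$ and a term that does not improve with the budget. No lower bound is given.

We introduce AC-Sieve, whose budget is asymptotically the smallest possible. Under the assumptions of Brandt et al., a random group exposes any fixed bad configuration with probability at least some $\eta>0$. One can therefore hope to discard $\eta k$ candidates per group, and to finish after $N/(\eta k)$ groups.

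The obstacle is that the survivors of an elimination procedure are not a random sample, and they may be unable to expose one another. AC-Sieve corrects this bias. It concentrates a sampling distribution on the survivors while keeping the expected weight of every configuration almost constant. This attains $(1+o(1))N/(\eta k)$ groups, and we prove that no configurator does better.

## 2 Related Work

**Theoretical advances in AC.** Kleinberg, Leyton-Brown, and Lucier (2017) began the study of configurators with guarantees. Later methods for infinite spaces optimize capped runtime (Weisz et al. 2020) or expected utility (Graham and Leyton-Brown 2024). They assign a single quality value to each configuration and do not cover group-dependent feedback. For such feedback, we know of no improvement on the theorem of Brandt et al. (2023), whose model we use.

**HPO.** In hyperparameter optimization, modeling feedback by convergent sequences goes back to Jamieson and Talwalkar (2016) and underlies Hyperband (Li et al. 2018). Hennig et al. (2026) reduce the budget by using priors. These works evaluate configurations individually.

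**Bandit methods for AC.** Brandt et al. (2022) treat group-dependent feedback for finitely many arms, one of which wins every group that contains it. An $\epsilon$-best configuration need not win any group. De Heide et al. (2021) and Gong and Sellke (2023) study fixed budgets with infinitely many arms, pulled one at a time. Karnin (2016) and Saad, Thuot, and Verzelen (2026) identify a Condorcet winner among finitely many dueling arms by finding opponents that beat the other arms. We share their view of elimination as a search for witnesses.

Two of our ingredients are classical. The verification step is a success-run strategy (Berry et al. 1997), and the bias correction uses inverse-probability weighting (Horvitz and Thompson 1952).

## 3 Problem Formulation

We follow Brandt et al. (2023). The configuration space $\Theta$ carries a distribution $\mu$ from which we can sample, for example the uniform one. A *query set* is a set $Q\subseteq\Theta$ with $2\le|Q|\le k$.

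**Algorithm Configurator.** A run of $Q$ executes its members in parallel on one problem instance. After $t$ runs of $Q$, each $\theta\in Q$ has a statistic $s_{\theta|Q}(t)$, and larger values are better. As in Brandt et al. (2022), the observation sequences are arbitrary but fixed in advance. We assume they depend measurably on the configurations. A configurator may be adaptive and randomized. It makes at most $B$ runs and returns one configuration.

**$\epsilon$-optimal Configurations.** The first assumption is convergence.

> **(A1)** The limits $S_{\theta|Q}=\lim_{t\to\infty}s_{\theta|Q}(t)$ exist.

Define the gap $\Delta_{\theta|Q}=\max_{\theta'\in Q}S_{\theta'|Q}-S_{\theta|Q}$. Define $\hat\Delta_{\theta|Q}(t)$ in the same way from the statistics after $t$ runs. A configuration $\theta$ is *$\epsilon$-best* if $\Delta_{\theta|Q}\le\epsilon$ for all $Q\ni\theta$.

> **(A2)** The $\epsilon$-best configurations have $\mu$-measure at least $\alpha$.

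Let $Q_\theta=\{\theta,Y_2,\dots,Y_k\}$, where the $Y_j$ are independent samples from $\mu$. Singletons have gap zero by convention. Brandt et al. speak of a uniformly random query set containing $\theta$, and $Q_\theta$ gives this a meaning in infinite spaces. For finite $\Theta$ and uniform $\mu$, the two laws are within total variation distance $O(k^2/|\Theta|)$.

> **(A3)** There is a strictly decreasing $\psi:\mathbb N\to[0,1]$ with the following property. For every $\theta$ and $M$, with probability at least $1-\psi(M)$ over $M$ independent copies of $Q_\theta$, this implication holds: if $\theta$ has gap at most $\epsilon$ in all $M$ sets, then $\theta$ is $\epsilon$-best.

The implication can fail only if $\theta$ is not $\epsilon$-best, and then it fails with probability $\mathbb P(\Delta_{\theta|Q_\theta}\le\epsilon)^M$. Hence (A3) is equivalent to
$$\mathbb P(\Delta_{\theta|Q_\theta}>\epsilon)\ \ge\ \eta:=1-\inf_{M}\psi(M)^{1/M}\quad\text{for all $\theta$ that are not $\epsilon$-best.}\tag{1}$$
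We have $\eta>0$ because $\psi(2)<1$.

**Speed of Convergence.** We call $\tau\in\mathbb N$ a *resolution time* if, for all $t\ge\tau$ and all $\theta\in Q$,
$$\hat\Delta_{\theta|Q}(t)>\epsilon\iff\Delta_{\theta|Q}>\epsilon.$$
By (A1), one exists whenever $\Theta$ is finite and no gap equals $\epsilon$. It replaces the factor $\bar\gamma^{-1}$ of Brandt et al., which measures convergence only up to an error of $\epsilon/2$ or more. Section 5 shows that such a replacement is unavoidable. Theorem 5.4 covers the case in which only an accuracy bound is available.

Throughout, $\alpha,\delta\in(0,1/2]$, the letter $C$ denotes universal constants, and
$$L=\ln(1/\delta),\qquad H=\frac{L}{\alpha\eta k},\qquad\rho=\Big(\frac{\alpha k^3\ln^3(1/\alpha)}{\eta^4}\Big)^{1/6}.$$

## 4 AC-Sieve Algorithm

AC-Sieve collects candidates by repeated calls to an elimination routine and then verifies them. We describe the elimination routine first.

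The basic operation is a *test* of a set $Q$. It runs $Q$ for $b$ times and *rejects* every $\theta\in Q$ with $\hat\Delta_{\theta|Q}(b)>\epsilon$. A repeated test reuses the stored result, and a singleton rejects nothing. There are two obvious ways to form the sets, and each has a drawback.

- **(T1)** If one candidate meets $k-1$ fresh partners, then (1) applies, but only one of the $k$ positions serves a candidate.
- **(T2)** If $k$ survivors meet each other, then all positions serve candidates, but (1) no longer applies.

**Compensated Elimination.** We sample a pool $\theta_1,\dots,\theta_n$ and maintain an active set $A\subseteq[n]$. Every active index has the same *live weight* $a$. Every index also has a *reserve weight* $g_i\ge0$. Put
$$w_i=a\,\mathbb 1\{i\in A\}+g_i,\qquad|w|=\sum_iw_i\le1.$$
We use three random operations.

- A *draw* returns "$i$, live" with probability $a$ for each $i\in A$, and "$i$, reserve" with probability $g_i$ for each $i$. With the remaining probability it returns a blank.
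- A *race* makes $k$ independent draws and tests the corresponding configurations. It *knocks out* each index that was drawn live and is rejected.
- A *probe* of $i$ tests $\theta_i$ together with the configurations from $k-1$ independent draws.

A race or probe that contains a blank or a repeated index is skipped and rejects nothing.

Given $n$, $\xi\in(0,1/10]$ and $\beta\in(0,1)$, set
$$\Lambda=\ln\frac{5n}{\beta},\quad\lambda=(1-5\xi)\eta,\quad\ell=\Big\lceil\frac{2\Lambda}{\xi^2\eta}\Big\rceil,\quad D=\Big\lceil\frac\ell\xi\Big\rceil,\quad\bar u=\frac{\xi^2\eta^3}{216k^2\Lambda},\quad m=\frac{2Dk}{\bar u}.$$

> **Algorithm 1: CE$(n,\xi,\beta)$**
>
> 1. Sample $\theta_1,\dots,\theta_n$ independently from $\mu$. Set $A=[n]$, $a=(1-\xi/k)/n$ and $g=0$.
> 2. While $1/a\ge m$, perform the following round.
>    - Set $a'=(1/a-Dk\lambda)^{-1}$ and $u=Dka'$.
>    - Hold $D$ independent races. Let $X$ be the set of indices knocked out.
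>    - Choose $I=i$ with probability $a$ for each $i\in A$, and no index otherwise.
>    - If $I$ was chosen, probe it $\ell$ times and let $\hat P$ be the fraction of probes that reject it. If $\hat P<\lambda$, **return** $\theta_I$. Otherwise add $u(\hat P-\lambda)$ to $g_I$.
>    - Set $A\leftarrow A\setminus X$ and $a\leftarrow a'$. If $|w|>1$, abort.
> 3. With the weights held fixed, hold $\lceil m\Lambda/(k\lambda)\rceil$ races. **Return** any $\theta_i$ with $i\in A$ that is not knocked out. If there is none, abort.

An aborted call returns $\theta_1$.

The growth of $a$ offsets knockouts at rejection rate $\lambda$. An index with a higher rejection rate loses more weight, and the reserve restores the difference in expectation. Configurations that are easy to eliminate thus remain available as opponents. Only a $\xi$-fraction of the tests is spent on this correction.

**AC-Sieve.** The final choice among the candidates is made as follows.

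> **Algorithm 2: Verify**(a list of at most $r$ configurations, $\beta$)
>
> Set $M=\lceil\ln(2r/\beta)/\eta\rceil$ and $J=\lceil\max\{2r,8\ln(2/\beta)\}/\eta\rceil$. For each $\theta$ in turn, test independent copies of $Q_\theta$ until $\theta$ is rejected or has passed $M$ tests. **Return** the first $\theta$ that passes $M$ tests. If none does so within $J+M$ tests in total, return an arbitrary configuration.

CE needs a large pool, so AC-Sieve has two simpler modes for larger $\alpha$.

> **Algorithm 3: AC-Sieve**
>
> **Input:** $B,k,\epsilon,\alpha,\delta,\eta$ and a mode. Let $T$ be the deterministic bound on the number of tests of that mode (Appendix C), and set $b=\lfloor B/T\rfloor$.
>
> **(a)** Set $\xi=12\rho$, $E=\lceil L\rceil$ and $n=\lceil(L/E+\xi)/\alpha\rceil$. Make $E$ independent calls to CE$(n,\xi,\xi/10)$. Verify their outputs with $\beta=\xi\delta/2$.
>
> **(b)** Set $M'=\lceil2\ln k/\eta\rceil$, $n_1=\lceil2/\alpha\rceil$ and $n=k\max\{M',\lceil n_1/k\rceil\}$. In each of $\lceil\log_2(2/\delta)\rceil$ epochs, sample a pool of size $n$ and test all groups of $M'$ independent uniform partitions of $[n]$ into groups of size $k$. Keep the first $\lceil4n_1/k\rceil$ members that were never rejected, or all of them if there are fewer. Verify all kept configurations with $\beta=\delta/2$.
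>
> **(c)** Verify $\lceil\ln(2/\delta)/\alpha\rceil$ independent samples with $\beta=\delta/2$.

The algorithm does not need to know $\tau$. Unlike AC-Band, it uses $\eta$, for which any positive lower bound may be substituted.

## 5 Theoretical Guarantees

The upper bounds are proved in Appendices B and C, and the lower bound in Appendix D.

**Theorem 5.1 (Sufficient budget).** *Assume (A1)–(A3) and let $\tau$ be a resolution time. If $B\ge\tau T$, then AC-Sieve returns an $\epsilon$-best configuration with probability at least $1-\delta$. Its three modes satisfy*

- *(a) $T\le(1+C\rho)H$, provided $\rho\le1/120$;*
- *(b) $T\le C\big(H\ln k+L\eta^{-2}\ln^2k\big)$;*
- *(c) $T\le CkH$.*

**Theorem 5.2 (Necessary budget).** *Fix $k,\alpha,\tau$, $\epsilon>0$ and $\psi$ with $\eta<1-1/k$. Consider the problems that satisfy (A1)–(A3) and have resolution time $\tau$. For every configurator with budget $B$, the supremum of its failure probability over these problems is at least*
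$$(1-\alpha)^{1+\eta k\lfloor B/\tau\rfloor}.$$
*This remains true if all statistics must lie within $\epsilon/2$ of their limits from the first run on.*

The condition on $\eta$ excludes little. Every set has a member with gap zero, so by symmetry $(1-\alpha)\eta\le1-1/k$ whenever the proportion in (A2) is exactly $\alpha$.

**Corollary 5.3.** *Let $B^*$ be the least budget with which some configurator has failure probability at most $\delta$ on all these problems. If $\rho\le1/120$, then*
$$(1-3\alpha)\,\frac{\tau\ln(1/\delta)}{\alpha\eta k}\ \le\ B^*\ \le\ (1+C\rho)\,\frac{\tau\ln(1/\delta)}{\alpha\eta k}.$$
*The lower bound holds for every $\rho$.*

Thus $B^*\sim\tau H$ whenever $\rho\to0$, uniformly in $\delta$ and $\tau$. This allows $k$ and $1/\eta$ to grow as small powers of $1/\alpha$. Mode (b) is within $O(\ln k)$ of optimal if $\alpha k\ln k\le\eta$ and $\alpha\le1/4$. For bounded $k$, mode (c) is optimal up to a constant for all $\alpha\le1/4$.

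The next result needs neither (A3) nor a resolution time. In it, $\eta\in(0,1]$ is a tolerance chosen by the user.

**Theorem 5.4.** *Assume (A1) and (A2). Suppose $|s_{\theta|Q}(t)-S_{\theta|Q}|\le\kappa$ for all $\theta\in Q$ and all $t\ge\tau_\kappa$, where $\tau_\kappa\in\mathbb N$. Let*
$$n\ge1728\,k^3\xi^{-6}\eta^{-4}\ln^3(5n/\beta),\tag{2}$$
*and let $T=(1+20\xi)n/(\eta k)$ and $B\ge\tau_\kappa T$. Run CE$(n,\xi,\beta)$ with $b=\lfloor B/T\rfloor$ and rejection threshold $\epsilon+2\kappa$. With probability at least $1-(1-\alpha)^n-\beta$, its output $\theta$ satisfies*
$$\mathbb P_{Q_\theta}(\Delta_{\theta|Q_\theta}>\epsilon+4\kappa)<\eta.$$

For fixed $k,\eta,\delta$ and $\alpha\to0$, take $\xi=\alpha^{1/7}$, $\beta=\xi\delta$ and $n=\lceil\alpha^{-1}\ln(1/(\delta-\beta))\rceil$. This gives failure probability $\delta$ with budget $(1+o(1))\tau_\kappa H$. In particular, accuracy $\kappa=\epsilon/2$ yields a $3\epsilon$-best configuration if (1) holds at level $3\epsilon$.

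**Comparison with AC-Band.** Let $N=\lceil\log_{1-\alpha}\delta\rceil$. In their notation, the budget in the main theorem of Brandt et al. is
$$\bar\gamma^{-1}\frac{n_0}k\sum_{e=1}^E\frac{C_2+C_3-eC_1}{2^e}\ \ge\ \bar\gamma^{-1}\frac N{2k}\log_kN.$$
The inequality holds because all summands are positive, $n_0>N$, $C_3\ge C_1$ and $C_2\ge\log_kn_0$. Theorem 5.1(a) replaces the growing factor $\log_kN$ by $1/\eta$, which depends only on $\psi$. It also removes the second term of their success probability, which depends on the number $R^E$ of rounds in the last epoch.

Their statement also needs two corrections.

*The convergence factor must change.* The problems in the last sentence of Theorem 5.2 have $\bar\gamma^{-1}\le2$, while $\tau$ is arbitrary. Hence no configurator has a sufficient budget that depends on convergence only through $\bar\gamma^{-1}$.

*The algorithm must change.* Take $k=2$, $\Theta=[0,1]$ and statistics that are constant in time. Split $\Theta$ into a class $G$ of measure $\alpha$ and three classes of measure $(1-\alpha)/3$. Members of the same class tie. The three classes beat one another cyclically by $2\epsilon$, and each beats $G$ by $\epsilon/2$. Then $G$ is the set of $\epsilon$-best configurations, $\tau=1$, and (A3) holds with $\psi(M)=(1-(1-\alpha)/3)^M$.

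With $n_0=2N$, AC-Band is a knockout tournament on $N+1$ samples. A configuration outside $G$ can be eliminated only by another one outside $G$. So AC-Band succeeds with probability at most $\alpha^{N+1}$, whatever its budget. For small $\alpha$ this contradicts the stated guarantee. This is so whether its second error term is read as $\psi(1/R^E)$, as printed, as $\psi(R^E)$, or as $1/R^E$, as in their proof.

## 6 Conclusion

We determined the minimax budget for AC with group-dependent feedback when good configurations are rare. It equals the number of configurations to be ruled out, divided by $\eta k$ and multiplied by the cost of one test.

The condition on $\rho$ is very conservative, and we make no claim about empirical performance. It remains open how far this condition can be weakened, and whether the factor $\ln k$ in mode (b) is needed when it fails.

## A List of Symbols and Tools

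| Symbol or term | Meaning |
|---|---|
| $p(\theta)$ | probability that the test of $Q_\theta$ rejects $\theta$ |
| safe | rejected by no test |
| weak | satisfying $p(\theta)\ge\eta$ |
| $P_i(w)$ | probability that a probe of $i$ rejects $\theta_i$, given the pool and $w$ |
| $U_i$ | fraction of the $k$-subsets of $[n]$ containing $i$ whose test rejects $\theta_i$ |

An index is called safe or weak if its configuration is. We use three standard inequalities.

**(F1) Chernoff.** For $x\ge0$, we have $\mathbb P(\mathrm{Bin}(r,q)\le r(q-x))\le e^{-rx^2/(2q)}$.

**(F2) Maximal Azuma–Hoeffding.** Suppose each $Z_t$ has nonnegative mean given the past and lies in a fixed interval of length $2c_t$. For $x>0$, the probability that some partial sum is at most $-x$ is at most $\exp(-x^2/(2\sum_tc_t^2))$.

**(F3) U-statistics** (Hoeffding 1963, Section 5). Let $U$ be a U-statistic in $n'$ i.i.d. variables, with a $\{0,1\}$-valued kernel of order $d$ and mean $q$. Let $r\ge1$ be an integer with $rd\le n'$. Then $\mathbb Ef(U)\le\mathbb Ef(\mathrm{Bin}(r,q)/r)$ for convex $f$, and $\mathbb P(U\le q-x)\le e^{-2rx^2}$ for $x\ge0$.

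Given $\theta_i$, fact (F3) applies to $U_i$ with $n'=n-1$, $d=k-1$ and $q=p(\theta_i)$.

## B Guarantees for Compensated Elimination

**Theorem B.1.** *Fix any rule that assigns to each query set its rejected members. Suppose the safe configurations have measure at least $\alpha$ and (2) holds. Then CE$(n,\xi,\beta)$ makes at most $(1+20\xi)n/(\eta k)$ tests. With probability at least $1-(1-\alpha)^n-\beta$, its output is not weak.*

*Proof.* **Step 1: The schedule and the number of tests.** The values $a_t$ and $u_t$ in round $t$ are deterministic. Note that $\lambda\ge\eta/2$.

In each round, $1/a'\ge m-Dk\ge Dk/\bar u$, so $0<u_t\le\bar u$. Also, $1/u_t$ decreases by $\lambda$ per round. Summing backwards from the last scheduled round gives
$$V:=\sum_tu_t^2\le\sum_{j\ge0}(1/\bar u+j\lambda)^{-2}\le\bar u^2+\frac{\bar u}\lambda\le\frac{3\bar u}\eta=\frac{\xi^2\eta^2}{72k^2\Lambda}.\tag{3}$$

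The quantity $1/a$ starts below $n/(1-\xi)$, decreases by $Dk\lambda$ per round, and stays positive. So there are at most $n/((1-\xi)Dk\lambda)\le n$ rounds. Each makes at most $D+\ell\le(1+\xi)D$ tests.

We have $\ell\le3\Lambda/(\xi^2\eta)$ and $D\le4\Lambda/(\xi^3\eta)$. Thus (2) gives
$$m\Lambda\le\frac{1728k^3\Lambda^3}{\xi^5\eta^4}\le\xi n.$$
Line 3 therefore makes at most $2\xi n/(k\lambda)$ tests. The total is at most
$$\Big(\frac{1+\xi}{1-\xi}+2\xi\Big)\frac n{k\lambda}\le\frac{1+5\xi}{1-5\xi}\cdot\frac n{\eta k}\le(1+20\xi)\frac n{\eta k}.$$

**Step 2: The initial weights.** Apply (F3) with $r=\lfloor(n-1)/(k-1)\rfloor\ge n/(2k)$ and $x=\xi\eta$. By (2), $2rx^2\ge\Lambda$. So, except with probability $ne^{-\Lambda}$, every weak index has $U_i\ge(1-\xi)\eta$. For the initial weights $w^0$, such an index satisfies
$$P_i(w^0)=(1-\xi/k)^{k-1}\prod_{j=1}^{k-1}(1-j/n)\cdot U_i\ \ge\ (1-\xi)^3\eta\ \ge\ (1-3\xi)\eta.\tag{4}$$
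Here we used $k^2/(2n)\le\xi$. From now on, condition on the pool.

**Step 3: The weights have almost no drift.** Consider a round that starts with weights $w$. An active index $i$ can be drawn live in any of $k$ positions, and in a race that is not skipped these cases are disjoint. Hence one race knocks it out with probability exactly $kaP_i(w)$, and
$$\pi_i:=\mathbb P(i\in X)=1-(1-kaP_i(w))^D.$$
Define
$$v_i=\lambda au\,\mathbb 1\{i\in A\}-a'\,\mathbb 1\{i\in X\}+u(\hat P-\lambda)\,\mathbb 1\{i=I\}.$$
Since $a'-a=\lambda au$, the new weights are $w+v$ unless the round returns $\theta_I$. We keep this definition of $v$ in a round that returns, and put $v=0$ for rounds that are never started.

Because $|A|a\le1$ and $|X|\le Dk$, each of the three terms has $\ell_1$-norm at most $u$. Thus $\|v\|_1\le3u$.

For $i\notin A$ we have $v_i=0$. For $i\in A$, conditionally on the past,
$$\mathbb Ev_i=\lambda au-a'\pi_i+au(P_i(w)-\lambda)=a'\big(DkaP_i(w)-\pi_i\big).$$
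For $x\in[0,1]$, we have $0\le Dx-1+(1-x)^D\le D^2x^2/2$. Together with $a'(Dka)^2\le au^2$, this gives
$$0\le\mathbb Ev_i\le\frac{au^2}2,\qquad\sum_i\mathbb Ev_i\le\frac{u^2}2.\tag{5}$$

**Step 4: The total weight stays at most one.** Write $w^t$ and $v^t$ for the values in round $t$. By (5), fact (F2) applies to $Z_t=u_t^2/2-\sum_iv_i^t$ with $c_t=3u_t$. Take $x=\xi/(2k)$. By (3), except with probability $e^{-\Lambda}$, every weight vector produced satisfies
$$|w|\le1-\frac\xi k+\frac V2+\frac\xi{2k}\le1.$$
In that case the loop does not abort.

**Step 5: Weak indices remain easy to reject.** The function $P_i(w)$ is the sum of $w_{j_2}\cdots w_{j_k}$ over a fixed set of ordered tuples. Its coefficients are nonnegative and at most those of $(\sum_jw_j)^{k-1}$. On the convex set $\{w\ge0,\ |w|\le1\}$, its first partial derivatives therefore lie in $[0,k]$, and its second partial derivatives lie in $[0,k^2]$. If $w$ and $w+v$ belong to this set, Taylor's theorem gives
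$$P_i(w+v)\ge P_i(w)+\langle\nabla P_i(w),v\rangle-\tfrac12k^2\|v\|_1^2.\tag{6}$$

Let $Z_t=\langle\nabla P_i(w^t),v^t\rangle$, with $Z_t=0$ for rounds that are never started. The gradient is nonnegative, so $Z_t$ has nonnegative conditional mean by (5). Also $|Z_t|\le3ku_t$. Apply (F2) with $x=\xi\eta/2$, use (3), and take a union bound over $i$. Except with probability $ne^{-\Lambda}$, all partial sums for all $i$ exceed $-\xi\eta/2$.

Outside the exceptional events so far, we may sum (6) over the rounds. By (3) and (4), every weak index and every weight vector produced satisfy
$$P_i(w)\ge(1-3\xi)\eta-\frac{\xi\eta}2-\frac92k^2V\ge(1-4\xi)\eta=\lambda+\xi\eta.\tag{7}$$

**Step 6: The output.** If the probed index in a round satisfies (7), then by (F1) the conditional probability of $\hat P<\lambda$ is at most $e^{-\ell\xi^2\eta/2}\le e^{-\Lambda}$. There are at most $n$ rounds. So, outside a further event of probability $ne^{-\Lambda}$, the loop does not return a weak configuration.

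If line 3 is reached, then $a>1/m$. Each race knocks out a given active index satisfying (7) with probability at least $k\lambda/m$. Outside a further event of probability $ne^{-\Lambda}$, all weak active indices are therefore knocked out. A safe index is never knocked out, and the pool contains one except with probability $(1-\alpha)^n$. Line 3 then returns a configuration that is not weak.

The exceptional probabilities sum to at most $(1-\alpha)^n+(4n+1)e^{-\Lambda}\le(1-\alpha)^n+\beta$. ∎

*Proof of Theorem 5.4.* Since $b\ge\tau_\kappa$, every empirical gap is within $2\kappa$ of the true gap. With threshold $\epsilon+2\kappa$, all $\epsilon$-best configurations are therefore safe, and every gap above $\epsilon+4\kappa$ causes a rejection. Apply Theorem B.1. The number of runs is at most $bT\le B$. ∎

## C Guarantees for AC-Sieve

### C.1 Verification

**Lemma C.1.** *Suppose every entry of the list is safe or weak, and at least one is safe. Then Verify returns a safe entry with probability at least $1-\beta$. On every list, it makes at most $J+M\le C(r+\ln(1/\beta))/\eta$ tests.*

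*Proof.* Some weak entry passes $M$ tests with probability at most $r(1-\eta)^M\le\beta/2$.

Each test of a weak entry rejects it with conditional probability at least $\eta$, and there are at most $r$ entries. So more than $J$ tests are spent on weak entries with probability at most $\mathbb P(\mathrm{Bin}(J,\eta)<r)$. Since $r\le\eta J/2$, fact (F1) bounds this by $e^{-\eta J/8}\le\beta/2$.

Outside these two events, the first safe entry is reached and passes within $J+M$ tests. ∎

### C.2 Sufficient Budget

*Proof of Theorem 5.1.* We have $b\ge\tau$ and $bT\le B$. By (1), all $\epsilon$-best configurations are safe and all others are weak.

**Mode (a).** Put $x=L/E\in(1/2,1]$. We have $\xi\le1/10$ and $\alpha k\le\rho^6\le\xi^2$. Moreover, $1/(2\alpha)\le n\le2/\alpha$. Hence
$$\Lambda=\ln(50n/\xi)\le\ln(100/\alpha^2)\le9\ln(1/\alpha).$$
The right side of (2) is thus at most $1728\cdot9^3/(12^6\alpha)<1/(2\alpha)$, so (2) holds.

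By Theorem B.1, one call to CE fails to return a safe configuration with probability at most
$$e^{-x-\xi}+\frac\xi{10}\le e^{-x}\Big(1-\xi+\frac{\xi^2}2+\frac{e\xi}{10}\Big)\le e^{-x}\Big(1-\frac\xi2\Big).$$
All $E$ calls fail with probability at most $\delta(1-\xi/2)$. By Lemma C.1, the total failure probability is at most $\delta$.

Since $E\le2L$, we have $En\le(1+2\xi+2\alpha)L/\alpha$. The calls to CE thus make at most $(1+20\xi)(1+4\xi)H$ tests. Verify makes at most
$$\frac{CL\ln(1/\xi)}{\eta}=C\alpha k\ln(1/\xi)\,H\le C\xi H$$
tests. Substituting $\xi=12\rho$ gives the claim.

**Mode (b).** Given the pool, index $i$ is never rejected with probability $(1-U_i)^{M'}\le e^{-M'U_i}$. Since $n\ge kM'$, we may apply (F3) with $r=M'$. Given a weak $\theta_i$, the survival probability is at most
$$\big(1-\eta(1-e^{-1})\big)^{M'}\le e^{-\eta M'/2}\le1/k.$$

By Markov's inequality, with probability at least $3/4$ there are fewer than $4n_1/k$ weak survivors among the first $n_1$ indices. These indices include a safe one with probability at least $1-e^{-2}$. If both events occur, a safe configuration is kept. Each epoch therefore succeeds with probability at least $1/2$, and all epochs fail with probability at most $\delta/2$. Lemma C.1 adds at most $\delta/2$.

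There are at most $CL$ epochs. Each makes $nM'/k\le2M'^2+M'n_1/k$ tests. Verify makes at most $CL(1+1/(\alpha k))/\eta$ tests. These sum to the claimed bound.

**Mode (c).** The list contains no safe configuration with probability at most $\delta/2$. Lemma C.1 gives total failure probability at most $\delta$ and at most $CL/(\alpha\eta)=CkH$ tests. ∎

## D Necessary Budget

*Proof of Theorem 5.2.* **Step 1: A random problem.** Fix $\eta'\in(\eta,1-1/k)$. Let $\Theta=[K]$ with uniform $\mu$. All $o(1)$ terms below refer to $K\to\infty$.

Independently for each $k$-set $Q$, choose a uniformly random *leader*. Then *mark* each other member of $Q$ independently with probability $\eta'k/(k-1)<1$. Independently of these choices, let $G$ be a uniformly random subset of $\Theta$ of size $\lceil\alpha K\rceil$. Put
$$S_{\theta|Q}=\begin{cases}\epsilon&\text{if $\theta$ is the leader of $Q$},\\-\epsilon/2&\text{if $\theta$ is marked in $Q$ and }\theta\notin G,\\\epsilon/2&\text{otherwise.}\end{cases}$$

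For $t<\tau$, the statistic is $\epsilon$ for the leader and $0$ for all other members. For $t\ge\tau$, it equals its limit. In sets of size less than $k$, all statistics are zero. These statistics are the running means of the observations $t\,s(t)-(t-1)s(t-1)$, which carry no further information.

Assumption (A1) holds, $\tau$ is a resolution time, and every statistic is always within $\epsilon/2$ of its limit. All members of $G$ are $\epsilon$-best, so (A2) holds.

A configuration outside $G$ has gap $3\epsilon/2$ in each $k$-set containing it, independently with probability $\eta'$. There are at least $K-1$ such sets. By (F1) and a union bound, with probability $1-o(1)$ every $\theta\notin G$ has this gap in at least a fraction $(\eta+\eta')/2$ of them. The law of $Q_\theta$ is within $o(1)$ of the uniform law on these sets. So, with probability $1-o(1)$, condition (1) holds and $G$ is exactly the set of $\epsilon$-best configurations.

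**Step 2: A reference execution.** Execute the configurator with the same random seed, leaders and marks, but with $G$ replaced by the empty set. Say that a $k$-set is *opened* when it is run for the $\tau$-th time. At most $T=\lfloor B/\tau\rfloor$ sets are opened.

Until a set is opened, its marks are independent of the history given its leader. Its expected number of marks is $\eta'k$, whichever member leads. Let $Z$ consist of the output and all marked members of opened sets. Then $Z$ is independent of $G$, and
$$|Z|\le1+kT,\qquad\mathbb E|Z|\le1+\eta'kT.$$

**Step 3: Coupling.** Suppose $G\cap Z=\emptyset$. By induction over the runs, the true execution receives the same feedback as the reference execution. It therefore has the same output, which lies outside $G$. Since $|Z|$ is bounded independently of $K$, Jensen's inequality gives
$$\mathbb P(G\cap Z=\emptyset)=\mathbb E(1-\alpha)^{|Z|}-o(1)\ge(1-\alpha)^{1+\eta'kT}-o(1).$$

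Discarding the exceptional problems of Step 1 costs another $o(1)$. By averaging, some fixed admissible problem has failure probability at least $(1-\alpha)^{1+\eta'kT}-o(1)$. Let $K\to\infty$ and then $\eta'\downarrow\eta$. ∎

*Proof of Corollary 5.3.* The upper bound is Theorem 5.1(a). By Theorem 5.2,
$$1+\frac{\eta kB^*}\tau\ \ge\ \frac L{-\ln(1-\alpha)}\ \ge\ \frac{(1-\alpha)L}\alpha.$$
Since $L\ge\ln2$, this yields $B^*\ge(1-\alpha-\alpha/L)\tau H\ge(1-3\alpha)\tau H$. ∎
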